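# A DISTRIBUTION-FREE REDUCTION OF REGRESSION WITH SYMMETRIC ERRORS TO GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

For nonparametric regression with symmetric errors, we construct a single randomized transformation that turns the data into a Gaussian white noise observation of the regression function, together with its noise level. For regular designs, the error in total variation tends to zero uniformly over Hölder balls of exponent $\beta>1/2$ and uniformly over *all* independent symmetric errors. The errors may have different unknown laws, without moments or densities. Any white noise procedure for a known noise level is thereby made distribution-free on such balls, up to this error. For identically distributed errors and equidistant design, the squared noise level can be taken constant, and it converges to the inverse Fisher information of the unknown error law. This value and the threshold $1/2$ are optimal. As an application, every white noise test of a hypothesis contained in such a ball, or of a finite-dimensional linear model of such functions, has a counterpart that keeps its level at every sample size under heteroscedastic symmetric errors. For identically distributed errors, the two tests have the same asymptotic power against bounded Hölder alternatives.

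**1. Introduction.** Suppose that we observe
$$Y_i=l(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at fixed points $0\le X_1<\dots<X_n\le1$, where $l$ is an unknown bounded measurable function. Our only standing assumption on the errors is the following.

(Sym) The law of the error vector is unchanged when the signs of any fixed set of its coordinates are reversed.

This covers independent errors with arbitrary, possibly different, symmetric laws.

Much of the sharp theory of nonparametric inference has been developed in the white noise model
$$d\widetilde Y(x)=l(x)\,dx+n^{-1/2}\sigma(x)\,dW(x),\qquad 0\le x\le 1,\tag{1}$$
where $W$ is a Brownian motion and $\sigma$ is known. The multiscale tests of Dümbgen and Spokoiny (2001) are an example. Rohde (2008) constructed a signed rank analogue of their test of $l=0$. It is exact under heteroscedastic symmetric errors, and its efficiency under Gaussian errors is at least $3/\pi$. Her power analysis requires identically distributed errors. She left open whether optimal tests exist for general error densities, and she pointed out that estimating the parameters of a composite hypothesis destroys finite sample validity.

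Distribution-free methods have also been constructed for other particular problems; see Dümbgen and Johns (2004), Arias-Castro, Castro, Tánczos and Wang (2018), Dobriban (2022) and Halkiewicz (2026). The general question behind this work is whether *everything* that can be done in model (1) can also be done under (Sym), with the same guarantees and with no loss of efficiency.

For Hölder smoothness above $1/2$ and regular designs, we show that it can, up to a vanishing error and a factor $1+o(1)$ in the noise level. We transform the data into a process $\widetilde Y$ and a step function $\hat\sigma$. Up to a total variation error whose bound does not involve the law of the errors, $\hat\sigma$ is ancillary and, given $\hat\sigma$, the process $\widetilde Y$ follows (1) with $\sigma=\hat\sigma$. If the errors are independent and their local average laws converge, then $\hat\sigma$ is asymptotically no larger than the level given by the Fisher information of the limits.

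The closest earlier results belong to the theory of asymptotic equivalence. Brown and Low (1996) treat Gaussian errors with known variance, and Carter (2007) treats Gaussian errors with unknown variance. Grama and Nussbaum (2002) obtain the variance $1/I(f)$ for a known error density $f$, under smoothness and moment conditions that become stronger as $\beta\downarrow1/2$. Their transformation depends on $f$. Cai and Zhou (2009) allow an unknown common symmetric density that is positive and regular at zero. They use local medians and obtain the variance $1/(4f(0)^2)$. None of these results is uniform over symmetric errors, so none yields a distribution-free guarantee. Our result, on the other hand, goes in one direction only, from regression to white noise. This is the direction needed to transfer procedures.

The main step is a statistic of $k$ symmetric observations whose studentized law is normal up to an error $C\exp(-ck^{1/4})$, whatever the errors are. It draws on several known ideas:

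- Products $\prod_j(1+wu_j)$ appear in McLeish's (1974) proof of the martingale central limit theorem.
- A Poisson number of factors is used in unbiased simulation; see Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006).
- Lou, Bresler and Pananjady (2024) obtain reductions between models with known noise from signed kernels with small negative part.
- Fixing the scale with a pilot sample goes back to Stein (1945), and adaptive estimation of a center of symmetry to Beran (1974) and Stone (1975), among others.

Section 2 introduces the statistic. Section 3 contains the reduction to white noise and its optimality. Exact tests are derived in Section 4, and Section 5 discusses extensions and limitations. The proofs are given in Section 6.

For the asymptotic statements we use the following design condition.

(D) $X_i=H^{-1}(i/n)$, where $H$ is the distribution function of a continuous, strictly positive density $h$ on $[0,1]$.

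For $0<\beta\le1$, let $\mathcal H(\beta,L)$ be the set of functions on $[0,1]$ with $|l(x)-l(y)|\le L|x-y|^\beta$. The Fisher information of a law $F$ is $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. We put $1/\infty=0$. The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The letters $C,c$ denote positive universal constants whose values may change.

**2. An almost exactly Gaussian statistic.** We begin with $k\ge16$ observations $y_i=t+\varepsilon_i$ with a common center $t$. Let $\varphi$ be the standard normal density and $D=d/dz$. For $u=(u_1,\dots,u_r)$ define
$$q_u:=\prod_{j=1}^r(1-u_jD)\,\varphi .$$
This is a polynomial multiple of $\varphi$, and integration by parts gives
$$\int e^{wz}q_u(z)\,dz=e^{w^2/2}\prod_{j=1}^r(1+wu_j),\qquad w\in\mathbb C.\tag{2}$$
In particular $\int q_u=1$. Let $\bar q_u:=q_u^+/\int q_u^+$ be its normalized positive part.

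For small $u_j$, the right side of (2) is close to the Laplace transform of $\mathcal N(\sum u_j,\,1-\sum u_j^2)$. Drawing from $\bar q_u$ therefore amounts roughly to forming the sum and adding the missing variance. But $q_u$ is also affine in each $u_j$. If the $u_j$ are independent, its expectation depends on their means and on nothing else. We shall show that its negative part is exponentially small.

The $u_j$ will be formed from location estimates in small groups. Let $P$ be an odd polynomial with rational coefficients and $P'>0$ on $[-1,1]$. For a sample $(z_i)$, let $M_P$ be the unique root $x$ of $\sum_iP(\tanh(z_i-x))=0$. Fix an enumeration $T^{(1)},T^{(2)},\dots$ of the estimators
$$rM_{P_1}+(1-r)M_{P_2},\qquad r\text{ rational}.$$
Each of them is odd and translation equivariant. Put
$$g=\lfloor k^{1/4}\rfloor,\quad \kappa=g^{-1/4},\quad G=\lfloor k/g\rfloor,\quad p=\lceil\kappa G\rceil,\quad m=G-p,\quad\lambda=(1-\kappa)m .$$
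The statistic $(Z,S)$ is computed in four steps.

1. Permute the observations at random and form $G$ groups of size $g$, discarding the remainder. The first $p$ groups are the *pilot*.

2. For $\nu\le g$ and $j\le G$, apply $T^{(\nu)}$ to group $j$. Clip the result to the interval between the $\lceil g/4\rceil$th smallest and the $\lceil g/4\rceil$th largest value of that group, and call it $T_{\nu j}$.

3. Let $t_\nu=p^{-1}\sum_{j\le p}T_{\nu j}$ and $V_\nu=p^{-1}\sum_{j\le p}(T_{\nu j}-t_\nu)^2$. Let $\hat\nu$ be the first minimizer of $V_\nu$, and put $\hat t=t_{\hat\nu}$. Let $R$ be one plus the distance between the $\lceil g/50\rceil$th smallest and the $\lceil g/50\rceil$th largest value of the first group. Set
$$v=V_{\hat\nu}+\frac{\kappa R^2}{g},\qquad S^2=\frac{Gv}{(1-\kappa)^3\lambda^2}.\tag{3}$$

4. Put $u_j=(T_{\hat\nu,p+j}-\hat t)/(\lambda S)$ for $j\le m$, and draw $M\sim\mathrm{Poisson}(\lambda)$. If $M\le m$, draw $\zeta$ from $\bar q_{(u_1,\dots,u_M)}$. Otherwise put $\zeta=0$. Finally, let $Z=\hat t+S\zeta$.

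THEOREM 1. *There are universal constants $C,c>0$ with the following properties.*

(a) *For all $k\ge16$, all $t$ and all errors satisfying* (Sym), *the law of $S$ does not depend on $t$, and*
$$\|\mathcal L(Z,S)-\mathcal L(t+SN,S)\|\le C\exp(-ck^{1/4}),$$
*where $N$ is standard normal and independent of $S$.*

(b) *Let $k$ tend to infinity along any sequence. Suppose that the errors are independent and symmetric, and that the average of their laws converges weakly to $F$. Then for every $s^2>1/I(F)$ and all sufficiently large $k$,*
$$\mathbb P(kS^2>s^2)\le C\exp(-ck^{1/4}).$$

REMARK (*The error cannot be zero*). For any randomized statistic with $0<S<\infty$, the worst case distance in (a) is at least $2^{-k}$. To see this, take $t=-a$ and independent errors $\pm a$. All observations equal zero with probability $2^{-k}$, and on this event $|Z-t|/S\to\infty$ as $a\to\infty$. Some assumption like (Sym) is also needed: by Bahadur and Savage (1956), zero means alone do not allow nontrivial confidence intervals for $t$.

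**3. Reduction to white noise and asymptotic efficiency.** Because the error in Theorem 1 is so small, blocks of polylogarithmic length suffice. On such blocks the regression function is nearly constant.

Let $n\ge16$ and $k=\min\{n,\lceil(\log n)^5\rceil\}$. Split $\{1,\dots,n\}$ into consecutive blocks $B_j$ of sizes $k_j\in[k,2k)$. Split $[0,1]$ into corresponding intervals $A_j$ by cutting at the last design point of each block except the final one, so that $X_i\in A_j$ for $i\in B_j$.

Add independent $\mathcal N(0,1/\log n)$ variables to the $Y_i$. Then compute the statistic $(Z_j,S_j)$ of Section 2 in each block, using independent randomizations, and set
$$\hat\sigma(x)^2:=n|A_j|S_j^2,\qquad x\in A_j.$$
Let $\widetilde Y$ be the continuous process with $\widetilde Y(0)=0$ which on $A_j$ is a linear function of slope $Z_j$ plus $n^{-1/2}\hat\sigma$ times an independent Brownian bridge over $A_j$. The map $Y\mapsto(\widetilde Y,\hat\sigma)$ depends only on the design points.

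Write $\mathbb Q_{l,\sigma}$ for the law of the process (1). For a law $\Pi$ on positive step functions, let $\mathbb Q_{l,\Pi}$ be the law of the pair $(\widetilde Y,\sigma)$ when first $\sigma$ is drawn from $\Pi$ and then $\widetilde Y$ from $\mathbb Q_{l,\sigma}$. Let $\Pi_n$ be the law of $\hat\sigma$ under $l=0$; it depends on the law of the errors. Finally, put
$$\omega_n(l)^2:=\sum_j\sup_{x,y\in A_j}|l(x)-l(y)|^2,$$
and let $\Delta_n$ be the largest gap between consecutive points of $0,X_1,\dots,X_n,1$.

THEOREM 2 (Distribution-free reduction). *For all $n\ge16$, all designs, all $l$ and all errors satisfying* (Sym),
$$\|\mathcal L_l(\widetilde Y,\hat\sigma)-\mathbb Q_{l,\Pi_n}\|\le\delta_n(l):=C(\log n)^3\omega_n(l)+Ce^{-c(\log n)^{5/4}}.$$
*For $l\in\mathcal H(\beta,L)$ with $1/2<\beta\le1$, the first term is at most $CL(\log n)^6\Delta_n^{\beta-1/2}$. Under* (D), *the distance therefore tends to zero uniformly over $\mathcal H(\beta,L)$ and over all such errors.*

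Consider any procedure for model (1) that may use the known function $\sigma$. Let $r(l,\sigma)$ be its risk for a loss with values in $[0,1]$. By Theorem 2, the same procedure applied to $(\widetilde Y,\hat\sigma)$ has risk within $\delta_n(l)$ of
$$\int r(l,\sigma)\,\Pi_n(d\sigma).$$
Hence any guarantee that holds in (1) for each $\sigma$ holds under (Sym) up to $\delta_n(l)$. This applies to coverage probabilities of confidence sets, familywise error rates, false discovery rates and levels of tests.

It remains to see how large $\hat\sigma$ is. We allow the following form of heteroscedasticity.

(E) The errors are independent and symmetric, with laws that may depend on $n$. There is a weakly continuous family of laws $(F_x)_{x\in[0,1]}$ such that the Lévy distance between $k_j^{-1}\sum_{i\in B_j}\mathcal L(\varepsilon_i)$ and $F_x$ tends to zero, uniformly in $j$ and $x\in A_j$.

Under (D), this includes i.i.d. symmetric errors and the case $\varepsilon_i\sim F_{X_i}$. It also includes rapidly changing laws, such as Gaussian and Cauchy errors in alternation.

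THEOREM 3 (Efficiency). *Assume* (D) *and* (E). *Let $s$ be a positive continuous function with*
$$s(x)^2>\frac1{h(x)I(F_x)}\qquad\text{for all }x\in[0,1].$$
*Then $\Pi_n\{\sigma:\sigma\le s\text{ on }[0,1]\}\to1$.*

For i.i.d. errors with $I(F)<\infty$, it follows that the total precision $\int\hat\sigma^{-2}$ is at least $I(F)-o_p(1)$. No transformation does better, even one that uses $F$.

THEOREM 4 (Lower bound). *Let the errors be i.i.d. with law $F$ and $I(F)<\infty$. Consider any randomized maps of the data to a process and a positive step function. Suppose that, for some laws $\Pi_n'$, the distance between the law of the output and $\mathbb Q_{l,\Pi'_n}$ tends to zero uniformly over constant functions $l$ with $|l|\le1$. Then for every $I'>I(F)$,*
$$\Pi_n'\Big\{\sigma:\int_0^1\sigma(x)^{-2}\,dx\ge I'\Big\}\to0 .$$

Many procedures are designed for a deterministic or a constant noise level. We can *raise* the level from $\hat\sigma$ to any function $s\ge\hat\sigma$ determined by $\hat\sigma$. To do so, add $n^{-1/2}(s^2-\hat\sigma^2)^{1/2}dW'$ to $d\widetilde Y$, where $W'$ is an independent Brownian motion.

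COROLLARY. *Let $1/2<\beta\le1$ and $L>0$.*

(a) *Under the assumptions of Theorem 3, a randomized map of the data, depending only on $s$ and the design, has law within $o(1)$ of $\mathbb Q_{l,s}$, uniformly over $\mathcal H(\beta,L)$.*

(b) *Theorem 2 remains true if the level is raised to the constant $\bar\sigma=\max_x\hat\sigma(x)$. If $X_i=i/n$ and the errors are i.i.d. with any symmetric law $F$, then $\bar\sigma^2\to1/I(F)$ in probability, uniformly over $\mathcal H(\beta,L)$.*

Under the conditions of Grama and Nussbaum (2002), the regression experiment with *known* $F$ is asymptotically equivalent to (1) with $\sigma^2=1/I(F)$. In that case, part (b) shows that not knowing $F$, and requiring validity under all of (Sym), together cost at most a factor $1+o(1)$ in the noise level. This holds in every decision problem with bounded loss.

REMARK (*The information of the local mixture*). Suppose that the individual error laws are drawn independently from a distribution on symmetric laws with mean $F$. Unconditionally the errors are then i.i.d. with law $F$, so Theorem 4 applies to every reduction that is uniformly valid under (Sym). Hence, for typical arrangements of the laws, the information of the mixture in Theorem 3 cannot be replaced by anything larger.

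REMARK (*The threshold $1/2$*). The following example is of the type given by Brown and Low (1996). Let $X_i=i/n$ and $l_n(x)=L\,\mathrm{dist}(x,n^{-1}\mathbb Z)^{1/2}$. Then $l_n\in\mathcal H(1/2,L)$, and the data have the same law under $l_n$ and under $0$. But $n\int l_n^2=L^2/4$, so $\|\mathbb Q_{l_n,\sigma}-\mathbb Q_{0,\sigma}\|$ stays away from zero for bounded $\sigma$. Thus for $\beta\le1/2$ there is no uniform reduction with $\max\hat\sigma=O_p(1)$.

**4. Exact tests of composite hypotheses.** The bound in Theorem 2 does not depend on the error law, so it can be absorbed into the significance level.

THEOREM 5. *Assume* (D), *and let $1/2<\beta\le1$ and $0<\alpha<1$. Let the hypothesis $\mathcal F_0$ be either*

(i) *an arbitrary subset of some ball $\mathcal H(\beta,L_0)$, or*

(ii) *a finite-dimensional linear subspace of $\bigcup_L\mathcal H(\beta,L)$.*

*Let $\psi_n(\cdot,\sigma)$ be any jointly measurable tests that have level $\alpha$ for $\mathcal F_0$ in model* (1), *for each positive step function $\sigma$. Then there are randomized tests $\psi_n^*$ based on $Y$ with the following properties.*

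(a) *$\mathbb E_l\psi_n^*\le\alpha$ for all $n$, all $l\in\mathcal F_0$ and all errors satisfying* (Sym).

(b) *Under* (E), *for every $L>0$,*
$$\sup_{l\in\mathcal H(\beta,L),\ \|l\|_\infty\le L}\Big|\mathbb E_l\psi_n^*-\int\psi_n\,d\mathbb Q_{l,\Pi_n}\Big|\to0 .$$
*In case* (i), *the bound on $\|l\|_\infty$ may be dropped, and the convergence is uniform over all errors satisfying* (Sym).

EXAMPLES. (i) (*Parametric and qualitative hypotheses*). Case (ii) includes polynomial regression with unrestricted coefficients. Case (i) includes nonlinear parametric families with a common Hölder bound, and the monotone or convex functions in $\mathcal H(\beta,L_0)$. For such parametric hypotheses, Theorem 5 restores the finite sample validity that is lost by the plug-in method in Section 5.1 of Rohde (2008).

(ii) (*The sharp sup-norm constant*). Let $1/2<\beta\le1$, and put $\rho_n=(\log n/n)^{\beta/(2\beta+1)}$, $\gamma_\beta(x)=(1-|x|^\beta)_+$ and
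$$d(\sigma)=\Big(\frac{2L^{1/\beta}\sigma^2}{(2\beta+1)\|\gamma_\beta\|_2^2}\Big)^{\beta/(2\beta+1)}.$$
For model (1) with $\sigma=1$, Dümbgen and Spokoiny (2001) give a level $\alpha$ test of $l=0$ that does not depend on $L$. For every $\eta>0$ and every compact interval $J\subset(0,1)$, its power tends to one uniformly over $l\in\mathcal H(\beta,L)$ with $\sup_J|l|\ge(1+\eta)d(1)\rho_n$.

Let $X_i=i/n$. Raise the level to $\bar\sigma$, divide the process by $\bar\sigma$, and use this test in Theorem 5. For i.i.d. symmetric errors with $I(F)<\infty$, scaling and part (b) of the Corollary give the same conclusion with $d(I(F)^{-1/2})$ in place of $d(1)$. This is the constant in the lower bound of Rohde (2008, Theorem 2). In this setting, one exact test thus attains her bound, up to the arbitrary factor $1+\eta$, for every error density that the bound covers.

**5. Extensions and limitations.**

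5.1. *Random design.* Theorem 2 needs no design assumption, so it applies conditionally on a random design. The proof of Theorem 3 uses (D) only through the relation $n|A_j|h(x)/k_j\to1$, uniformly in $j$ and $x\in A_j$. Since $k/\log n\to\infty$, this relation holds in probability for the order statistics of a sample from $h$.

5.2. *Size of the constants.* The tuning parameters were chosen to keep the proofs short, and the bounds are informative only for very large samples. At moderate sample sizes the tests of Theorem 5 are valid but may be very conservative. They also depend on external randomization. We make no claim about their practical performance.

5.3. *Open questions.* We do not know whether the error in Theorem 1(a) can be reduced to $Ce^{-ck}$ at the price of a constant factor in $S$. Multivariate designs would require local polynomials in place of local constants and are not treated here.

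**6. Proofs.** We use repeatedly that the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [Hoeffding (1963), Theorem 4]. The usual exponential inequalities therefore apply to simple random samples.

LEMMA 1. *Let $0<\kappa<1$ and $0<b\le\kappa^2/5$. If $\sum_ju_j^2\le1-\kappa$ and $\max_j|u_j|\le b$, then*
$$\int q_u^-\le\exp\big(-\kappa^3/(64b^2)\big).$$

PROOF. Put $w_*=\kappa/(4b)$. For real $|w|\le w_*$ define
$$\Lambda(w)=\frac{w^2}2+\sum_j\log(1+wu_j),\qquad v_j=\frac{u_j}{1+wu_j}.$$
Since $|wu_j|\le\kappa/4$, we have $|v_j|\le4b/3$ and
$$\sum_jv_j^2\le\frac{1-\kappa}{(1-\kappa/4)^2}\le1-\frac\kappa2 .$$
Moreover, $\Lambda'(w)=w+\sum v_j$ and $\Lambda''(w)=1-\sum v_j^2\ge\kappa/2$.

By (2) and Fourier inversion,
$$q_u(z)=\frac{e^{\Lambda(w)-wz}}{2\pi}\int e^{is(w-z)}e^{-s^2/2}\prod_j(1+isv_j)\,ds.\tag{4}$$
The modulus of the integrand lies between $e^{-s^2/2}$ and $e^{-\kappa s^2/4}$. For $z=\Lambda'(w)$ its argument is $\sum_j(\arctan(sv_j)-sv_j)$, which is bounded in absolute value by $|s|^3\sum|v_j|^3/3\le b|s|^3/2$. The integral is real. Using $\cos x\ge1-x^2/2$, we find that it is at least
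$$\sqrt{2\pi}-\frac{b^2}8\int s^6e^{-\kappa s^2/4}\,ds=\sqrt{2\pi}\Big(1-\frac{15}8\,b^2(2/\kappa)^{7/2}\Big)>0 .$$
Hence $q_u>0$ on $[\Lambda'(-w_*),\Lambda'(w_*)]$.

For $z>\Lambda'(w_*)$, formula (4) with $w=w_*$ gives $|q_u(z)|\le(\pi\kappa)^{-1/2}e^{\Lambda(w_*)-w_*z}$. Also,
$$\Lambda(w_*)-w_*\Lambda'(w_*)=-\int_0^{w_*}x\Lambda''(x)\,dx\le-\kappa w_*^2/4 .$$
The left tail is treated in the same way. Therefore
$$\int q_u^-\le\frac{2}{w_*\sqrt{\pi\kappa}}\,e^{-\kappa w_*^2/4},$$
and the factor in front is at most $8/(5\sqrt\pi)<1$. □

LEMMA 2. *Let $\kappa,b$ be as in Lemma 1, and let $\lambda=(1-\kappa)m$. Let $u_1,\dots,u_m$ be independent random variables with common mean $\mu/\lambda$ that satisfy the conditions of Lemma 1 almost surely. Let $\zeta$ be generated from them as in step 4 of Section 2. Then*
$$\|\mathcal L(\zeta)-\mathcal N(\mu,1)\|\le\exp\big(-\kappa^3/(64b^2)\big)+\exp\big(2\mu^2-\kappa^2m/2\big).$$

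PROOF. Define the Hermite polynomials by $(-D)^j\varphi=\mathrm{He}_j\,\varphi$. They are orthogonal in $L^2(\varphi)$, with squared norms $j!$. For the Poisson variable $M$,
$$\mathbb E\Big[\binom Mj1\{M\le m\}\Big]=\frac{\lambda^j}{j!}\,\mathbb P(M\le m-j).$$
By independence,
$$q:=\mathbb E\big[1\{M\le m\}q_{(u_1,\dots,u_M)}\big]=\mathbb E\Big[1\{M\le m\}\Big(1-\frac\mu\lambda D\Big)^M\varphi\Big]=\varphi\sum_{j\ge0}\mathbb P(M\le m-j)\frac{\mu^j\mathrm{He}_j}{j!}.$$
On the other hand, $\varphi(\cdot-\mu)=\varphi\sum_j\mu^j\mathrm{He}_j/j!$. Markov's inequality gives
$$\mathbb P(M>m-j)\le(1+\kappa)^{j-m}e^{\kappa\lambda}\le2^je^{-\kappa^2m/2}.$$
By the Cauchy–Schwarz inequality and orthogonality,
$$\int|q-\varphi(\cdot-\mu)|\le\Big(\sum_j\mathbb P(M>m-j)^2\frac{\mu^{2j}}{j!}\Big)^{1/2}\le e^{2\mu^2-\kappa^2m/2}.$$
Finally, $\int|\bar q_u-q_u|=2\int q_u^-$, which is bounded by Lemma 1, and $\mathbb P(M>m)\le e^{-\kappa^2m/2}$. The total variation distance is at most half the sum of these three errors. □

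PROOF OF THEOREM 1(a). By construction, $Z$ is translation equivariant and $S$ is translation invariant. We may therefore take $t=0$. By conditioning on the absolute errors and using convexity of the distance, we may also assume that $y_i=\xi_ia_i$, with fixed $a_i\ge0$ and independent fair signs $\xi_i$. It suffices to treat large $k$. Note that $G\ge g^3$, $p\ge\kappa g^3$ and $\kappa^4=1/g$.

*Step* 1. Let $a$ be the $\lceil k/10\rceil$th largest of the $a_i$. Let $\widetilde T_{\nu j}$ be $T_{\nu j}$ clipped to $[-a,a]$, and put $K_\nu=G^{-1}\sum_{j\le G}\widetilde T_{\nu j}^2$. Consider the following events.

- $E_1$: every group contains fewer than $g/4$ indices with $a_i>a$.
- $E_2$: $R\ge2a$.
- $E_3$: $p^{-1}\sum_{j\le p}\widetilde T_{\nu j}^2\ge(1-\kappa)K_\nu-\kappa a^2/g$ for all $\nu\le g$.
- $E_4$: $(p^{-1}\sum_{j\le p}\widetilde T_{\nu j})^2\le\kappa^3a^2/(4g)$ for all $\nu\le g$.

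Fewer than $k/10$ of the $a_i$ exceed $a$. Hence $\mathbb P(E_1^c)\le Ge^{-cg}$.

At least $k/10$ of the $a_i$ are at least $a$. Outside an event of probability $Ce^{-cg}$, the first group contains at least $0.08g$ of these indices, and each sign occurs for at least a quarter of them. The group then has at least $g/50$ values $\ge a$ and at least $g/50$ values $\le-a$. Thus $\mathbb P(E_2^c)\le Ce^{-cg}$.

For $E_3$, condition on the data and on the unordered collection of groups. The pilot is then a simple random sample of the groups. For $\theta>0$, a random variable $X\in[0,a^2]$ with mean $K$ satisfies
$$\mathbb Ee^{-\theta X}\le\exp(-\theta K+\theta^2a^2K/2).$$
So the pilot mean of the $\widetilde T_{\nu j}^2$ falls below $K_\nu-x$ with probability at most $\exp(-px^2/(2a^2K_\nu))$; the case $K_\nu=0$ is trivial. For $x=\kappa K_\nu+\kappa a^2/g$ we have $x^2\ge4\kappa^2K_\nu a^2/g$. Consequently
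$$\mathbb P(E_3^c)\le ge^{-2p\kappa^2/g}\le ge^{-2g}.$$

For $E_4$, condition on the permutation. For each $\nu$, the $\widetilde T_{\nu j}$ are then independent and bounded by $a$. They are symmetric, because each is an odd function of its group. Hoeffding's inequality gives
$$\mathbb P(E_4^c)\le2ge^{-p\kappa^3/(8g)}\le2ge^{-g/8}.$$
Thus $E=E_1\cap\dots\cap E_4$ satisfies $\mathbb P(E^c)\le Ce^{-cg}$.

*Step* 2. Let $\mathcal G$ be the $\sigma$-field generated by the permutation, the signs in the pilot, and the sign vector of each remaining group *up to multiplication by $-1$*. The variables $\hat\nu,\hat t,S$ and all $|T_{\nu j}|$ are $\mathcal G$-measurable, and so is $E$. Given $\mathcal G$, the overall signs of the remaining groups are independent and fair. Hence $u_1,\dots,u_m$ are conditionally independent with common mean $\mu/\lambda$, where $\mu=-\hat t/S$.

We now verify the conditions of Lemma 2 on $E$. By $E_1$ and the clipping in step 2 of the construction, $|T_{\nu j}|\le a$ for all $\nu,j$. Thus $\widetilde T_{\nu j}=T_{\nu j}$. By $E_2$ and $E_4$,
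$$\hat t^2\le\frac{\kappa^3R^2}{16g}\le\frac{\kappa^2v}{16}.\tag{5}$$
By $E_2$, $E_3$ and (5),
$$(1-\kappa)K_{\hat\nu}\le V_{\hat\nu}+\hat t^2+\frac{\kappa R^2}{4g}\le v .$$
Therefore
$$\sum_{j>p}(T_{\hat\nu j}-\hat t)^2\le G\big(K_{\hat\nu}^{1/2}+|\hat t|\big)^2\le Gv\big((1-\kappa)^{-1/2}+\kappa/4\big)^2\le\frac{Gv}{(1-\kappa)^2}.$$
In view of (3), this gives $\sum_ju_j^2\le1-\kappa$. Further,
$$|u_j|\le\frac{2a}{\lambda S}\le\frac R{\sqrt{Gv}}\le\Big(\frac g{\kappa G}\Big)^{1/2}\le g^{-7/8}=:b .$$
For large $g$ we have $b\le\kappa^2/5$, and $\kappa^3/b^2=g$. Finally, $S^2\ge v/m$, so (5) gives $\mu^2\le\kappa^2m/16$.

Since $Z=\hat t+S\zeta$, Lemma 2 shows that on $E$
$$\|\mathcal L(Z\mid\mathcal G)-\mathcal N(0,S^2)\|\le e^{-g/64}+e^{-3\kappa^2m/8}\le Ce^{-cg}.$$
Together with Step 1, this proves the claim. □

LEMMA 3. *Let $F$ be symmetric and $\eta>0$. There is an index $\nu$ with the following property. Let $g\to\infty$ along any sequence, and let symmetric laws $F_g$ converge weakly to $F$. Compute $T^{(\nu)}$ from an i.i.d. sample of size $g$ from $F_g$, clip it as in step 2 of Section 2, and call the result $T$. Then for every $B>0$,*
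$$\limsup\, g\,\mathbb E\min(T^2,B^2)\le1/I(F)+\eta .$$

PROOF. By Huber (1981, Section 4.4), $I(F)$ is the supremum of $(\int w'\,dF)^2/\int w^2\,dF$ over compactly supported $C^1$ functions $w$ with $\int w^2\,dF>0$. This includes the case $I(F)=\infty$. Passing to the odd part of $w$ preserves $\int w'\,dF$ and does not increase $\int w^2\,dF$. So there is an odd compactly supported $C^1$ function $w$ with $\int w'\,dF\ne0$ and
$$\frac{\int w^2\,dF}{(\int w'\,dF)^2}<\frac1{I(F)}+\eta.\tag{6}$$

The function $w\circ\operatorname{artanh}$ extends to an odd element of $C^1[-1,1]$. By polynomial approximation in this space, (6) also holds for some $w=P\circ\tanh$, where $P$ is an odd polynomial with rational coefficients. Choose an integer $A>\max_{[-1,1]}|P'|$. Put $P_1(x)=P(x)+Ax$ and $P_2(x)=Ax$. For $i=1,2$, let $w_i=P_i\circ\tanh$ and $d_i=\int w_i'\,dF>0$.

The functions $w_i$ are odd and increasing, and they are bounded together with their first two derivatives. By Taylor's formula, $\int w_i(y-x)\,dF_g(y)\le-d_ix/2$ for all $x$ in some interval $(0,x_0]$ and all large $g$. Monotonicity and Hoeffding's inequality now give, for each $B'>0$ and all large $g$,
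$$\mathbb P(|M_{P_i}|>x)\le2e^{-c'gx^2},\qquad0<x\le B',\tag{7}$$
with $c'>0$ independent of $g$.

Let $z_1,\dots,z_g$ denote the sample. By (7), a Taylor expansion of the estimating equation yields
$$\sqrt g\,M_{P_i}=\frac1{d_i\sqrt g}\sum_{j=1}^gw_i(z_j)+o_p(1).$$
Thus $\sqrt g\,(rM_{P_1}+(1-r)M_{P_2})$ is asymptotically centered normal with variance
$$\int\Big(\frac{rw_1}{d_1}+\frac{(1-r)w_2}{d_2}\Big)^2dF.$$
For $r=d_1/(d_1-d_2)$ this equals the left side of (6). Choose a rational $r$ so close to this value that the variance is still below $1/I(F)+\eta$. This determines $\nu$.

By (7), the variables $g\min((T^{(\nu)})^2,B^2)$ are uniformly integrable. This proves the claim without clipping. The clipping interval contains zero with probability at least $1-2e^{-g/8}$, and in that case clipping does not increase the absolute value. □

PROOF OF THEOREM 1(b). Let $t=0$. Fix $\eta>0$ with $1/I(F)+4\eta<s^2$, and take $\nu$ from Lemma 3. For large $k$ we have $\nu\le g$.

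Choose $B$ such that the average error law eventually gives mass at most $1/100$ to $\{|y|>B\}$. Apply Hoeffding's inequality first to the errors and then to the permutation. Outside an event of probability $Ce^{-cg}$, every group has fewer than $g/50$ values outside $[-B,B]$. In that case
$$R\le1+2B\quad\text{and}\quad|T_{\nu j}|\le B\ \text{ for all }j.\tag{8}$$

For $j\le p$, put $L_j=g\min(T_{\nu j}^2,B^2)$. Condition on the indices and values in the first $j-1$ groups. Group $j$ is then drawn without replacement from the remaining indices, whose errors are still independent with their original laws. Let $F'$ be the average of these laws. It is symmetric, and its distance from the average of all $k$ laws is at most $pg/k\to0$.

Couple sampling with and without replacement. This shows that the conditional law of group $j$ is within $g^2/(k-pg)$ of the law of an i.i.d. sample from $F'$. The resulting change in the expectation of $L_j$ is at most $B^2g^3/(k-pg)\to0$. Lemma 3 holds along every sequence of such laws $F'$. Hence, for all large $k$,
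$$\mathbb E(L_j\mid\text{first }j-1\text{ groups})\le\mu_0:=1/I(F)+2\eta,\qquad j\le p .$$

Since $0\le L_j\le gB^2$, the conditional expectation of $\exp(\theta L_j/(gB^2))$ is at most $\exp((e^\theta-1)\mu_0/(gB^2))$ for $\theta>0$. Choose $\theta$ with $(e^\theta-1)\mu_0<\theta(\mu_0+\eta)$. Then, for some $c'>0$ independent of $k$,
$$\mathbb P\Big(p^{-1}\sum_{j\le p}L_j>\mu_0+\eta\Big)\le e^{-c'p/g}.$$
As $p/g\ge g^{7/4}$, this is eventually at most $e^{-g}$.

Outside the exceptional events, (8) and $V_{\hat\nu}\le V_\nu\le p^{-1}\sum_{j\le p}T_{\nu j}^2$ give
$$gv\le1/I(F)+3\eta+\kappa(1+2B)^2 .$$
By (3), $kS^2=(1+o(1))gv$, where the $o(1)$ term is deterministic. The claim follows. □

PROOF OF THEOREM 2. It suffices to treat large $n$, so that $k=\lceil(\log n)^5\rceil$. Let $\bar l$ be a step function whose value $l_j$ on $A_j$ is one of the values taken by $l$ on $A_j$. We make three comparisons.

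*Step* 1. Replace $l$ by $\bar l$ in the observations, after the Gaussian variables have been added. Given the errors, this shifts a Gaussian vector with independent coordinates of variance $1/\log n$. The law of the output therefore changes by at most
$$\Big(\log n\sum_i(l-\bar l)(X_i)^2\Big)^{1/2}\le(2k\log n)^{1/2}\omega_n(l).$$

*Step* 2. The errors with the added Gaussian variables satisfy (Sym). Given their absolute values, the blocks are independent. Under $\bar l$, block $j$ has the constant center $l_j$. Apply Theorem 1(a) conditionally in each block and add the distances. This shows that the law of $(Z_j,S_j)_j$ is within $Cn\exp(-ck^{1/4})$ of the law of $(l_j+S_jN_j,S_j)_j$, where the $N_j$ are independent standard normal variables, independent of $(S_j)_j$.

By translation invariance, $(S_j)_j$ has the same law as under $l=0$. If $Z_j$ is replaced by $l_j+S_jN_j$, the increment of $\widetilde Y$ over $A_j$ is conditionally normal with mean $|A_j|l_j$ and variance $|A_j|^2S_j^2=|A_j|\hat\sigma^2/n$. Adding the Brownian bridges then gives exactly the law $\mathbb Q_{\bar l,\Pi_n}$.

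*Step* 3. By (3) and $R\ge1$, a block of size $k_j$ has
$$S_j^2\ge v/G\ge\kappa/k_j\ge k_j^{-17/16}.$$
So for every possible value $\sigma$ of $\hat\sigma$,
$$\|\mathbb Q_{l,\sigma}-\mathbb Q_{\bar l,\sigma}\|\le\Big(n\int\frac{(l-\bar l)^2}{\sigma^2}\Big)^{1/2}\le(2k)^{17/32}\omega_n(l).$$

The sum of the three bounds has the form $\delta_n(l)$. For $l\in\mathcal H(\beta,L)$, the inequality $|A_j|\le2k\Delta_n$ gives
$$\omega_n(l)^2\le L^2\sum_j|A_j|^{2\beta}\le L^2(2k\Delta_n)^{2\beta-1}.$$
This proves the second assertion. The third follows because $\Delta_n=O(1/n)$ under (D). □

PROOF OF THEOREM 3. Let $l=0$, and let $\pi_{nj}$ be the probability that $\hat\sigma>s$ somewhere on $A_j$. It suffices to show that $n\max_j\pi_{nj}\to0$.

Let $j=j_n$ attain the maximum. Every subsequence has a further subsequence along which $A_j$ shrinks to a point $x$. Along it, (D) gives $n|A_j|/k_j\to1/h(x)$. By (E), the average law of the errors in $B_j$, including the added Gaussian variables, converges weakly to $F_x$.

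Choose $s_0^2$ strictly between $1/I(F_x)$ and $h(x)s(x)^2$. By Theorem 1(b), eventually
$$\pi_{nj}\le\mathbb P(k_jS_j^2>s_0^2)\le C\exp\big(-c(\log n)^{5/4}\big)=o(1/n).\qquad\square$$

PROOF OF THEOREM 4. Write $I=I(F)$, and let $\Phi$ be the standard normal distribution function. The location model is locally asymptotically normal. Hence tests with asymptotic size at most $\Phi(-z)$ at $l=0$ have asymptotic power at most $\Phi(t\sqrt I-z)$ at $l=t/\sqrt n$, for each $t>0$ [Hájek and Šidák (1967); van der Vaart (1998), Chapter 15].

For an output $(\widetilde Y,\sigma)$, put
$$\mathcal I=\int\sigma^{-2},\qquad U=(n/\mathcal I)^{1/2}\int\sigma^{-2}\,d\widetilde Y.$$
Under $\mathbb Q_{l,\sigma}$ with $l=t/\sqrt n$, the variable $U$ has law $\mathcal N(t\sqrt{\mathcal I},1)$. Consider the test that rejects if $\mathcal I\ge I'$ and $U>t\sqrt{I'}$. In the regression model its size is at most $\Phi(-t\sqrt{I'})+o(1)$, and its power is at least $\Pi_n'\{\mathcal I\ge I'\}/2-o(1)$. Therefore
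$$\limsup_n\Pi_n'\{\mathcal I\ge I'\}\le2\Phi\big(t(\sqrt I-\sqrt{I'})\big).$$
Now let $t\to\infty$. □

PROOF OF THE COROLLARY. Raising the level is a Markov kernel that maps $\mathbb Q_{l,\sigma}$ to $\mathbb Q_{l,s}$, and Markov kernels do not increase distances. For (a), raise the level to $s$ on $\{\hat\sigma\le s\}$, return the zero process otherwise, and apply Theorems 2 and 3. The first claim in (b) follows in the same way.

For the second claim, Theorem 2 allows us to take $l=0$. Theorem 3 gives $\bar\sigma^2\le1/I(F)+o_p(1)$, which suffices if $I(F)=\infty$. Otherwise Theorem 4 gives $\bar\sigma^{-2}\le\int\hat\sigma^{-2}\le I(F)+o_p(1)$. □

PROOF OF THEOREM 5. For finitely many $n$ we may put $\psi_n^*=\alpha$, so let $n$ be large.

In case (i), let $e_n$ be the supremum of $\delta_n(l)$ over $\mathcal H(\beta,L_0)$. Then $e_n\to0$. Put
$$\psi_n^*=\frac\alpha{\alpha+e_n}\,\psi_n(\widetilde Y,\hat\sigma).\tag{9}$$
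Both assertions follow from Theorem 2.

In case (ii), finite dimensionality provides a constant $K>0$ with $l\in\mathcal H(\beta,K\|l\|_\infty)$ for all $l\in\mathcal F_0$. Hence $|l|\ge\|l\|_\infty/2$ on an interval whose length is bounded below, uniformly over $\mathcal F_0$. By (D), there is $\gamma>0$ such that, for large $n$, each such interval contains at least $4\gamma n$ design points.

Let $e_n$ now be the supremum of $\delta_n(l)$ over $\mathcal H(\beta,2K\log n)$. Again $e_n\to0$. Define $\psi_n^*$ as the right side of (9), multiplied by the indicator of
$$\Omega_n=\big\{\#\{i:|Y_i|>\log n\}<\gamma n\big\}.$$

Let $l\in\mathcal F_0$. If $\|l\|_\infty\le2\log n$, then $\mathbb E_l\psi_n^*\le\alpha$ by Theorem 2. Otherwise $|l(X_i)|>\log n$ for at least $4\gamma n$ indices. Given the absolute errors, the events $\{|Y_i|>\log n\}$ for these indices are independent, and each has probability at least $1/2$. Hoeffding's inequality gives
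$$\mathbb E_l\psi_n^*\le\mathbb P_l(\Omega_n)\le e^{-\gamma n/2}\le\alpha$$
for large $n$. None of the lower bounds on $n$ depends on $l$ or on the errors. This proves (a).

Under (E), the average of the $n$ error laws forms a tight sequence. By Markov's inequality, $\mathbb P_l(\Omega_n)\to1$ uniformly over $\|l\|_\infty\le L$. Assertion (b) now follows from Theorem 2. □
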